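\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Optimal Corruption Threshold of Convex M-Estimators\\ for Anchored Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many corrupted measurements can be tolerated by programs that, like RobustPhaseMax, minimize a convex regularizer plus one convex loss $\ell_i(\ip{a_i}{x};b_i)$ per measurement. The signal $x_0\in\R^n$ has unknown norm and lies within an angle $\theta\in(0,\pi/2)$ of an anchor vector, and an adversary alters a fraction $\delta$ of the magnitudes $|\ip{a_i}{x_0}|$. We give an explicit threshold $\delta_*(\theta)$. If $\delta>\delta_*(\theta)$ and $n$ is large, then every measurement matrix has an anchor for which no program of this form recovers all such signals exactly. If $\delta<\delta_*(\theta)$, then a new linear program recovers all of them with high probability from $O(n)$ Gaussian measurements. With Gaussian measurements, RobustPhaseMax itself falls strictly short of the threshold at every angle.
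\end{abstract}

\section{Introduction}

Convex programs can recover a signal exactly even when a constant fraction of the data has been altered by an adversary. For linear Gaussian measurements, the size of this fraction is well understood. The $\ell_1$ decoder of Cand\`es and Tao \cite{CT} succeeds below a corruption level of about $0.239$ and fails above it, as shown by Dwork, McSherry and Talwar \cite{DMT} and extended to sparse signals in \cite{KP}. In robust statistics, the same question concerns the breakdown point of an M-estimator at a fixed design \cite{HJKP,MM}, and it is known that weighting the observations can raise this breakdown point \cite{GSS}.

In phase retrieval only the magnitudes of the measurements are observed. Hand \cite{Hand} proved that an $\ell_1$ version of PhaseLift withstands a constant fraction of outliers. Huang, Li and Xu located its threshold at about $0.1185$, assuming a fixed outlier support and random outlier signs in the recovery statement \cite{HLX1}. They also found a threshold of about $0.2043$ for nonconvex least absolute deviations on the magnitudes \cite{HLX2}. Iterative nonconvex methods with robustness guarantees appear in \cite{ZCL,DR,KL}.

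Given an anchor vector that correlates with the signal, one can keep convexity without lifting. This is the idea of PhaseMax \cite{BR1,GS} and of anchored regression \cite{BR2}, and the sample complexity of PhaseMax on clean Gaussian data is known precisely \cite{DTL,SAH}. The closest work to ours is that of Hand and Voroninski \cite{HV}, who added penalized slack variables to PhaseMax. They proved that the resulting linear program, RobustPhaseMax, tolerates a small unspecified fraction of adversarial corruptions when the anchor is within $30^\circ$ of the signal. This leaves open how far the fraction can be raised by choosing better penalties, better regularizers or better measurement vectors, and how it depends on the anchor.

In this paper we answer that question for real signals of unknown norm in high dimension. We allow any convex regularizer and any convex loss for each measurement, all of which may be tuned to the anchor and to the whole measurement matrix. We also allow any measurement matrix, provided that it is fixed before the anchor. The best possible corruption level is then an explicit function $\delta_*(\theta)$ of the anchor's angular error. At $30^\circ$ it is about $0.119$. It tends to the linear threshold $0.239$ as $\theta\to0$, and it is at most $\frac14\cot^2\theta$. It is attained by Gaussian measurements and a linear program that drops half of the constraints of RobustPhaseMax and weights the others according to their alignment with the anchor.

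The phase retrieval thresholds of \cite{HLX1,HLX2} each concern one objective and one measurement ensemble, whereas our impossibility result covers a whole class of objectives and every matrix. As in \cite{DMT}, our adversary corrupts measurements that are large along a chosen direction. The new feature is a cutoff that depends on the anchor and neutralizes all choices of losses at once. Arbitrary matrices are handled through radial isotropic position \cite{Forster,DT}. The matching recovery proof analyzes the optimality conditions directly, as in \cite{HV}, and rests on a sharp Gaussian inequality.

\section{Main results}

Let $A\in\R^{m\times n}$ have rows $a_i$, and let $b_i=|\ip{a_i}{x_0}|+\eta_i$. We are given an anchor $\phi\ne0$ and an angle $\theta\in(0,\pi/2)$ such that $x_0$ lies in the cone
\[
K_\theta(\phi)=\{x\neq0:\ \ip{\phi}{x}\ge\|\phi\|_2\|x\|_2\cos\theta\}.
\]
A \emph{convex M-estimator} is a program
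\begin{equation}\label{class}
\min_{x\in\R^n}\ F(x;b)=R(x)+\sum_{i=1}^m\ell_i(\ip{a_i}{x};b_i),
\end{equation}
where $R$ and each $\ell_i(\,\cdot\,;b_i)$ are convex with values in $(-\infty,\infty]$. The functions $R$ and $\ell_i$ may depend on $A,\phi,\theta$ and the corruption level. We assume only that they are jointly Borel measurable in their arguments and in $A$. RobustPhaseMax is the case $R(x)=-\ip{\phi}{x}$ and $\ell_i(u;b)=\lambda(|u|-b)_+$, where $u_+=\max(u,0)$. We say that the program \emph{$\delta$-recovers} $x_0$ if $x_0$ is its unique minimizer for every $\eta$ with $|\supp(\eta)|\le\delta m$.

To define the threshold, let $t_0=\sqrt{2\log2}$. For $k>0$, define $t(k)\ge t_0$ by
\begin{equation}\label{tdef}
e^{-t(k)^2/2}=\min\Bigl(\tfrac12,\ 1-e^{-k^2/2}\Bigr).
\end{equation}
Thus $t(k)$ decreases from $\infty$ to $t_0$ on $(0,t_0]$ and is constant afterwards. With $w,v$ independent $\cN(0,1)$ variables, set
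\[
\cC=\{(k,v):\ |v|>t(k),\ v<k\},\qquad
\delta_*(\theta)=\PP\bigl[(|w|\cot\theta,\,v)\in\cC\bigr].
\]
The function $\delta_*$ is positive and continuous. Our first result is that it cannot be exceeded.

\begin{theorem}\label{thm:lower}
Let $\theta\in(0,\pi/2)$ and $\delta>\delta_*(\theta)$. There are positive $n_0,\gamma$, depending only on $\theta$ and $\delta$, such that both statements below hold for all $n\ge n_0$.
\begin{enumerate}
\item[(a)] For every $m$ and every $A\in\R^{m\times n}$, there is a unit vector $\phi$ such that no convex M-estimator $\delta$-recovers all $x_0\in K_\theta(\phi)$.
\item[(b)] Let $m\ge n$, let $a_i\sim\cN(0,I_n)$ be independent, and fix a unit vector $\phi$. For every convex M-estimator there is a nonrandom $x_0\in K_\theta(\phi)$ that, with probability at least $\gamma$, is not $\delta$-recovered.
\end{enumerate}
\end{theorem}

We now describe the program that attains the threshold. Let $\alpha(k)=1/t(k)$ for $k>0$ and $\alpha(k)=0$ for $k\le0$. Writing $\E[X;\mathcal E]$ for $\E[X\one_{\mathcal E}]$ and taking $k=|w|\cot\theta$, define
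\[
\kappa=\E\bigl[\,|w|\,\alpha(k)\,;\ 0<v<\min(k,t(k))\ \text{ or }\ v<-t(k)\bigr].
\]
For a unit anchor $\phi$, let $s_i=\sgn\ip{a_i}{\phi}$ and $k_i=|\ip{a_i}{\phi}|\cot\theta$. The program is
\begin{equation}\label{LP}
\begin{array}{ll}
\max & \kappa\ip{\phi}{x}-\frac1m\sum_{i=1}^m\alpha(k_i)\,e_i\\[.5em]
\text{s.t.} & s_i\ip{a_i}{x}\le|b_i|+e_i,\quad e_i\ge0,\quad i=1,\dots,m.
\end{array}
\end{equation}
Eliminating $e$ puts it in the form \eqref{class}.

\begin{theorem}\label{thm:upper}
Let $\theta\in(0,\pi/2)$ and $0\le\delta<\delta_*(\theta)$. There are positive $C,\gamma$, depending only on $\theta$ and $\delta$, with the following property. Let $n\ge2$ and $m\ge Cn$, and let $a_i\sim\cN(0,I_n)$ be independent. Then with probability at least $1-3e^{-\gamma m}$, program \eqref{LP} $\delta$-recovers $x_0$ for all unit vectors $\phi$ and all $x_0\in K_\theta(\phi)$.
\end{theorem}

Since this guarantee is uniform in $\phi$, the anchor may be computed from the corrupted data. As $\theta\to0$, we have $\delta_*(\theta)\to\PP[|v|>t_0]\approx0.239$. Also, $\PP_v[(k,v)\in\cC]$ is at most $\frac12e^{-t(k)^2/2}\le k^2/4$ for $k<t_0$, and at most $0.24\le k^2/4$ for $k\ge t_0$. Hence $\delta_*(\theta)\le\frac14\cot^2\theta$.

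Theorem \ref{thm:lower} does not apply to lifted, nonconvex or multi-stage methods. It also uses the requirement that one program serve signals of every norm. RobustPhaseMax meets this requirement automatically, because if it $\delta$-recovers $x_0$, then by homogeneity it $\delta$-recovers every positive multiple of $x_0$. In particular, with $\|\phi\|_2=1$ and $\lambda=14/m$, Theorem 1 of \cite{HV} gives a high-probability guarantee for each fixed signal at an angle below $30^\circ$ from $\phi$. Part (b) limits exactly this kind of guarantee.

No choice of $\lambda$ lets RobustPhaseMax reach the threshold.

\begin{proposition}\label{prop}
Let $\theta\in(0,\pi/2)$, define $\tau>0$ by $e^{-\tau^2/2}=(1-\sin\theta)/2$, and let $\delta_1(\theta)=\PP[|v|>\tau]$. Then $\delta_1(\theta)<\delta_*(\theta)$. Fix $x_0$ and $\phi$ at angle $\theta$, let $a_i\sim\cN(0,I_n)$ be independent, and let $\delta>\delta_1(\theta)$. With probability tending to $1$ as $m\to\infty$, there is no $\lambda>0$ for which RobustPhaseMax $\delta$-recovers $x_0$.
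\end{proposition}

At $30^\circ$, $45^\circ$ and $60^\circ$, the values of $\delta_1$ are approximately $0.096$, $0.050$ and $0.020$. Those of $\delta_*$ are approximately $0.119$, $0.067$ and $0.027$.

\section{Proofs}

Let $\rho$ be the $\cN(0,1)$ density and $\bar\Phi$ its upper tail. For every $k>0$, with $t=t(k)$, definition \eqref{tdef} gives
\begin{align}
\E[v;\ v<-t]+\E[v;\ 0<v<\min(k,t)]&=0,\label{bal1}\\
\E[v;\ -t<v<0]+\E[v;\ v>k]&\le0.\label{bal2}
\end{align}
Multiplying a row $a_i$ by a nonzero scalar can be absorbed into $\ell_i$. In proving Theorem \ref{thm:lower} we therefore rescale rows and change their signs freely.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\theta'\in(0,\theta)$ and $\eps\in(0,1)$ with $\delta_*(\theta')+2\eps\le\delta$. We will choose a positive definite matrix $T$ and scale the rows so that $\hat a_i=Ta_i$ are unit vectors. For independent standard Gaussian vectors $z,g$, put
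\[
\psi=(\cot\theta')\,Tz,\qquad h=Tg,\qquad k_i=\ip{a_i}{\psi},\qquad v_i=\ip{a_i}{h},
\]
where the signs of the rows are chosen, given $z$, so that $k_i>0$. Let $\Omega_0$ contain each index independently with probability $\eps$, and let
\begin{equation}\label{Omega}
\Omega=\Omega_0\cup\{i:\ (k_i,v_i)\in\cC\}.
\end{equation}
By Lemma \ref{lem:attack}, every convex M-estimator fails on some signal in $K_\theta(\psi)$, provided that $\delta m\ge1$ and that, with $A$ and $z$ held fixed,
\begin{equation}\label{good}
\PP\bigl[\,|\Omega|>\delta m\ \text{ or }\ \psi-h\notin K_\theta(\psi)\bigr]\le\eps^2/30.
\end{equation}
By Lemma \ref{lem:budget}, when $z$ is also random,
\begin{equation}\label{budget}
\PP[\,|\Omega|>\delta m]\le\frac{2\chi}{\eps^2},\qquad\text{where }\chi=\frac1{m^2}\sum_{i,j}\ip{\hat a_i}{\hat a_j}^2.
\end{equation}

We begin with (a). Suppose that $|\supp(Ax)|\le\delta m$ for some $x\ne0$. For any unit $\phi$ and small $s>0$, both $\phi$ and $\phi+sx$ lie in $K_\theta(\phi)$, and their measurements differ in at most $\delta m$ places. They cannot both be $\delta$-recovered. We may therefore assume that no such $x$ exists.

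For a nonzero subspace $E$, let $m(E)$ count the rows that are not orthogonal to $E$. Choose $E$ to minimize $m(E)/\dim E$, and among the minimizers to have the least dimension $d$. Since $m(E)>\delta m$ and $m(E)/d\le m/n$, we have $d>\delta n$. If $V$ is a proper nonzero subspace of $E$, then $m(E\cap V^\perp)>m(E)(d-\dim V)/d$. Hence $V$ contains less than a fraction $\dim V/d$ of the nonzero projections of the rows onto $E$.

Restrict the program to $E$, and absorb into $R$ the terms whose rows are orthogonal to $E$, leaving those measurements uncorrupted. Failure of the restricted program implies failure of the original one. So we may assume that the rows are $m$ nonzero vectors in $\R^d$, and that every proper nonzero subspace $V$ contains fewer than $m\dim V/d$ of them. Under this condition, the existence theorem for Tyler's scatter matrix \cite{DT,DPS} provides a positive definite $T$ such that
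\[
\frac1m\sum_{i=1}^m\frac{(Ta_i)(Ta_i)^\intercal}{\|Ta_i\|_2^2}=\frac1d\,I_d .
\]
For this $T$ we have $\chi=1/d$. Also $m\ge d$, so $\delta m\ge1$ when $n_0$ is large.

Scale $T$ so that its eigenvalues are $1=\sigma_1\ge\dots\ge\sigma_d$, and work in its eigenbasis. Condition on $|z_1|\ge\beta$, where $\beta\ge1$, and let $D=\beta^2+\sum_{j\ge2}\sigma_j^2$. Then $\|Tz\|_2^2$ is at least $\beta^2+\sum_{j\ge2}\sigma_j^2z_j^2$, which has mean $D$ and variance at most $2D$. The variable $\|Tg\|_2^2$ has mean at most $D$ and variance at most $2D$. The variable $\ip{Tg}{Tz}/\|Tz\|_2$ is centered with variance at most $1$. By Chebyshev's inequality, as $\beta\to\infty$,
\[
\|h\|_2\le(\tan\theta'+o(1))\|\psi\|_2,\qquad \ip{h}{\psi}=o(1)\|\psi\|_2^2
\]
in probability, uniformly in $T$ and $d$. Since $\theta'<\theta$, we can fix $\beta=\beta(\theta,\delta)$ so that $\psi-h\notin K_\theta(\psi)$ has conditional probability at most $\eps^2/60$. By \eqref{budget}, the conditional probability of $|\Omega|>\delta m$ is at most $1/(\eps^2d\,\bar\Phi(\beta))$, which is below $\eps^2/60$ when $n_0$ is large. Thus some $z$ with all $k_i\ne0$ satisfies \eqref{good}, and (a) follows with $\phi=\psi/\|\psi\|_2$.

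For (b), take $T=I_n$. Then $\E\chi\le1/m+1/n\le2/n$, and the angle between $\psi-h$ and $\psi$ tends to $\theta'$ in probability. So the event in \eqref{good} has probability tending to $0$ as $n\to\infty$, when $A$ and $z$ are random. By rotation invariance, this probability is unchanged if we replace $z$ by $\|z\|_2\phi$, and we do so. For large $n_0$, Markov's inequality shows that \eqref{good} holds with probability at least $1/2$ over $(A,z)$.

Let $\cF$ be the set of signals in $K_\theta(\phi)$ that are not $\delta$-recovered. By Lemma \ref{lem:attack} and Fatou's lemma, there is an independent random scale $r$ such that
\[
\PP[r\psi\in\cF]+\PP[r(\psi-h)\in\cF]>\eps^2/100,
\]
where the probabilities now include $A$ and $z$. Both $r\psi$ and $r(\psi-h)$ are independent of $A$. By Fubini's theorem, some fixed $x_0$ belongs to $\cF$ with probability at least $\gamma=\eps^2/200$.
\end{proof}

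\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $c=\cot\theta$ and $\Omega=\supp(\eta)$. Program \eqref{LP} minimizes
\[
F(x)=-\kappa\ip{\phi}{x}+\frac1m\sum_{i=1}^m\alpha(k_i)\bigl(s_i\ip{a_i}{x}-|b_i|\bigr)_+ .
\]
By convexity, it is enough to show that the directional derivative $F'(x_0;h)$ is positive for all unit $h$. With $\sgn0=0$, define
\begin{equation}\label{zeta}
\zeta(a)=\alpha\bigl(c\ip{\tilde a}{\phi}\bigr)\ip{\tilde a}{h},\quad\text{where }\tilde a=\sgn(\ip{a}{x_0})\,a,\qquad
q(u)=\min(u_+,1)-(-u-1)_+ .
\end{equation}
If $s_i\ip{a_i}{x_0}\le0$, then $\zeta(a_i)=0$. In this case the $i$th summand of $F$ vanishes at $x_0$ whatever $b_i$ is, so its derivative is nonnegative. Otherwise its derivative equals $\zeta(a_i)_+$ for $i\notin\Omega$, and is at least $\min(\zeta(a_i),0)$ for $i\in\Omega$. Therefore
\[
F'(x_0;h)\ge\Gamma(x_0,h):=-\kappa\ip{\phi}{h}+\frac1m\sum_{i\notin\Omega}\zeta(a_i)_++\frac1m\sum_{i\in\Omega}\min(\zeta(a_i),0).
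\]
We work on the event of Lemma \ref{lem:conc} with $\eps=(\delta_*(\theta)-\delta)/2$.

First, suppose that $\ip{\phi}{h}\ge-\cos\theta$. Then for every $x_0\in K_\theta(\phi)$,
\begin{equation}\label{Gpos}
\Gamma(x_0,h)\ge-\kappa\ip{\phi}{h}+\frac1m\sum_{i=1}^mq(\zeta(a_i))-\delta
\ge-\kappa\ip{\phi}{h}+\E\,q(\zeta(a))-\eps-\delta\ge\eps .
\end{equation}
The first inequality uses $u_+\ge q(u)$ and $\min(u,0)\ge q(u)-1$, the second is Lemma \ref{lem:conc}, and the third is Lemma \ref{lem:exp}.

Second, suppose that $\ip{\phi}{h}<-\cos\theta$, so that $h=-x$ with $x\in K_\theta(\phi)$. The uncorrupted summands have nonnegative derivatives, and hence
\[
F'(x_0;-x)\ge\kappa\ip{\phi}{x}-\frac1m\sum_{i\in\Omega}\alpha(k_i)\bigl(s_i\ip{a_i}{x}\bigr)_+=\Gamma(x,-x).
\]
The right side is concave and positively homogeneous in $x$. By \eqref{Gpos}, it is positive whenever $x$ makes an angle of exactly $\theta$ with $\phi$. Since $n\ge2$, every vector in $K_\theta(\phi)$ is a convex combination of two such vectors. Thus $F'(x_0;-x)>0$.
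\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
By scaling, take $x_0=\phi\cot\theta-h$ with $\phi,h$ orthonormal. Choose the signs of the rows so that $k_i=\ip{a_i}{\phi}\cot\theta>0$, and let $v_i=\ip{a_i}{h}$. The anchor term is constant along $h$. Without corruption, $(|\ip{a_i}{x}|-b_i)_+$ has derivative $v_i\one_{0<v_i<k_i}$ at $x_0$ along $h$. The adversary can lower this by $|v_i|$, by making $b_i$ large if $0<v_i<k_i$ and zero otherwise. With $k=|w|\cot\theta$,
\[
\E[v;\ 0<v<k]=\rho(0)\bigl(1-\E e^{-k^2/2}\bigr)=\rho(0)(1-\sin\theta)=\E[\,|v|;\ |v|>\tau].
\]
Corrupt all $i$ with $|v_i|>\tau'$, where $\tau'<\tau$ and $\PP[|v|>\tau']<\delta$. By the law of large numbers, with probability tending to $1$ this uses at most $\delta m$ corruptions and makes $h$ a descent direction for every $\lambda$.

By \eqref{bal1}, $\E[\,|v|;(k,v)\in\cC]$ also equals $\E[v;\ 0<v<k]$. Hence
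\[
\tau\bigl(\delta_*(\theta)-\delta_1(\theta)\bigr)=\E\bigl[(|v|-\tau)(\one_{|v|>\tau}-\one_{(k,v)\in\cC})\bigr].
\]
The integrand is nonnegative, and it is positive when $v>\max(k,\tau)$.
\end{proof}

It remains to prove the lemmas. The first two serve Theorem \ref{thm:lower}. They show that control of the set \eqref{Omega} defeats every convex M-estimator, and that this set is small.

\begin{lemma}\label{lem:attack}
Fix $A$ and $\psi$ with $k_i=\ip{a_i}{\psi}>0$ for all $i$. Let $h$ be a centered Gaussian vector such that each $v_i=\ip{a_i}{h}$ has variance $1$, and define $\Omega$ by \eqref{Omega}. Assume that $\delta m\ge1$ and that \eqref{good} holds. Given a convex M-estimator, let $\cF$ be the set of signals in $K_\theta(\psi)$ that it does not $\delta$-recover. If $\log r$ is uniform on $[0,N]$ and $r,h,\Omega_0$ are independent, then
\[
\liminf_{N\to\infty}\Bigl(\PP[r\psi\in\cF]+\PP[r(\psi-h)\in\cF]\Bigr)\ge\eps^2/30 .
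\]
\end{lemma}

\begin{proof}
Call $r>0$ good if $r\psi$ is $\delta$-recovered. If the good values are bounded, then $\PP[r\psi\in\cF]\to1$. So assume that they are unbounded, and fix good values $r_1<r_2$.

\emph{Step 1: the slopes of the losses are bounded.} Since any one measurement may be corrupted, $R(r\psi)$ and $\ell_i(rk_i;b)$ are finite for all good $r$ and all $b\ge0$. By convexity they are finite for all $r\ge r_1$. Let $R'(r)$ be the left derivative of $r\mapsto R(r\psi)$. For $u>r_1k_i$, let $\ell_i'(u;b)$ be the left derivative in $u$, and put
\[
L_i(u)=\inf_{b\ge0}\ell_i'(u;b),\qquad U_i(u)=\sup_{b\ge0}\ell_i'(u;b).
\]
These functions are nondecreasing. Denote their limits as $u\to\infty$ by $L_i$ and $U_i$.

The right derivative of $r\mapsto F(r\psi;b)$ at $r_2$ is nonnegative when $b$ is the data of $r_2\psi$ with any one entry changed. So there is a finite $C\ge0$ with $L_i(u)\ge-C$ for all $i$ and all $u>r_2k_i$. In the same way, the left derivative is nonpositive at each good $r>r_2$, which gives
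\[
k_iU_i(rk_i)\le-R'(r_2)+C\sum_jk_j .
\]
Thus $L_i$ and $U_i$ are finite. Put $\Delta_i=U_i-L_i\ge0$.

The $\Delta_i$ are not all zero. Indeed, for the clean data $b$ of $r_1\psi$, uniqueness of the minimizer shows that $F(r\psi;b)$ has a left derivative $\sigma>0$ at $r_2$. Hence $R'(r)+\sum_ik_iU_i\ge\sigma$ for all $r\ge r_2$. At good $r>r_2$ we have $R'(r)+\sum_ik_iL_i(rk_i)\le0$. Subtracting and letting $r\to\infty$ gives $\sum_ik_i\Delta_i\ge\sigma$.

For $u>r_1k_i$, let $Q_i(u)=\max(L_i,\ell_i'(u;u))$, and let $Q_i(u)=L_i$ for smaller $u$. Then $Q_i$ takes values in $[L_i,U_i]$, and $Q_i(u)-\ell_i'(u;u)\to0$ as $u\to\infty$.

\emph{Step 2: a necessary condition for recovery.} Fix $\Omega_0$ and $h$, with $v_i\notin\{0,\pm k_i\}$ for all $i$. Let $x=r(\psi-h)$, $x'=r(\psi+h)$ and $u_i=\ip{a_i}{x}=r(k_i-v_i)$. Define
\[
Z_i=\begin{cases}
L_i&\text{if }i\in\Omega,\ v_i>0,\\
U_i&\text{if }i\in\Omega,\ v_i<0,\\
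U_i&\text{if }i\notin\Omega,\ 0<v_i<k_i,\\
Q_i(|u_i|)&\text{if }i\notin\Omega,\ v_i\notin[0,k_i],
\end{cases}
\qquad H(h)=\sum_{i=1}^mv_i(Z_i-L_i).
\]
Let $\cB$ be the event that $x$ or $x'$ lies outside $K_\theta(\psi)\setminus\cF$, or that the set \eqref{Omega} for $h$ or for $-h$ has more than $\delta m$ elements. We claim that, as $r\to\infty$ outside $\cB$,
\begin{equation}\label{pair}
H(h)+H(-h)\ge-o(1).
\end{equation}

Outside $\cB$, every term of $F$ is finite at both $x$ and $x'$, whatever the data. Let $D_i(b)<\infty$ be the derivative of $\ell_i(\ip{a_i}{\cdot};b)$ at $x$ along $h$. Since $x$ is $\delta$-recovered,
\begin{equation}\label{opt}
R'(x;h)+\sum_{i\notin\Omega}D_i(|u_i|)+\sum_{i\in\Omega}\inf_{b\ge0}D_i(b)\ge0 .
\end{equation}
We check that the $i$th summand is at most $v_iZ_i+o(1)$. If $v_i<0$, then $u_i\to\infty$ and $D_i(b)=v_i\ell_i'(u_i;b)$, which settles both cases with $v_i<0$. If $v_i>0$, then convexity gives
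\[
D_i(b)\le v_i\ell_i'(u;b)\qquad\text{for all }u>\max(u_i,r_1k_i).
\]
Thus $\inf_bD_i(b)\le v_iL_i$ and $D_i(|u_i|)\le v_iU_i$. When $v_i>k_i$ we have $u_i\to-\infty$, so we may take $u=b=|u_i|$ and obtain $D_i(|u_i|)\le v_iQ_i(|u_i|)$.

Now add \eqref{opt} to the corresponding inequality at $x'$ along $-h$. Convexity gives $R'(x;h)+R'(x';-h)\le0$, and the terms $\pm\sum_iv_iL_i$ in $H(h)+H(-h)$ cancel. This proves \eqref{pair}.

\emph{Step 3: averaging.} For fixed $h$, the laws of $r|k_i-v_i|$ and $r$ are at total variation distance $O(1/N)$. Hence $\E_rQ_i(|u_i|)=\bar Q_i+o(1)$ as $N\to\infty$, where $\bar Q_i=\E_rQ_i(r)\ge L_i$ does not depend on $h$. Write $k=k_i$ and $t=t(k_i)$. By dominated convergence,
\begin{align*}
\E[v_i(Z_i-L_i)\mid i\notin\Omega_0]
&=\Delta_i\bigl(\E[v;\ v<-t]+\E[v;\ 0<v<\min(k,t)]\bigr)\\
&\quad+(\bar Q_i-L_i)\bigl(\E[v;\ -t<v<0]+\E[v;\ v>k]\bigr)+o(1),
\end{align*}
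which is at most $o(1)$ by \eqref{bal1} and \eqref{bal2}. Given $i\in\Omega_0$, the same expectation equals $-\rho(0)\Delta_i$. Therefore
\[
\E H\le-\eps\rho(0)\sum_i\Delta_i+o(1).
\]
On the other hand, $|H|\le\sum_i|v_i|\Delta_i$, and $\cB$ is invariant under $h\mapsto-h$. So \eqref{pair} and dominated convergence give $\E[H;\cB^c]\ge-o(1)$, while Cauchy--Schwarz gives $\E[H;\cB]\ge-\PP[\cB]^{1/2}\sum_i\Delta_i$. Since $0<\sum_i\Delta_i<\infty$, we conclude that $\liminf_N\PP[\cB]\ge\eps^2/(2\pi)$. Finally, \eqref{good} implies
\[
\PP[\cB]\le2\bigl(\eps^2/30+\PP[r(\psi-h)\in\cF]\bigr),
\]
and the lemma follows because $1/(4\pi)>2/30$.
\end{proof}

\begin{lemma}\label{lem:budget}
For any fixed unit vectors $\hat a_1,\dots,\hat a_m$, the random set \eqref{Omega} in the proof of Theorem \ref{thm:lower} satisfies \eqref{budget}.
\end{lemma}

\begin{proof}
The indicator $I_i$ of $(k_i,v_i)\in\cC$ equals $f(\ip{\hat a_i}{z},\ip{\hat a_i}{g})$, where $f(w,v)$ is the indicator of $(|w|\cot\theta',\,v\sgn w)\in\cC$. Thus $\E I_i=\delta_*(\theta')$. Let $f_l$ be the component of $f$ of Hermite degree $l$. Since $f$ is even, $f_1=0$. The arguments of $I_i$ and $I_j$ are standard Gaussian pairs with cross-covariance $\ip{\hat a_i}{\hat a_j}$ times the identity, so
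\[
\operatorname{Cov}(I_i,I_j)=\sum_{l\ge2}\ip{\hat a_i}{\hat a_j}^l\,\E f_l^2\le\ip{\hat a_i}{\hat a_j}^2 .
\]
Hence $(|\Omega_0|+\sum_iI_i)/m$ has mean $\eps+\delta_*(\theta')\le\delta-\eps$ and variance at most $1/m+\chi\le2\chi$. Chebyshev's inequality completes the proof.
\end{proof}

The next lemma is the only probabilistic estimate needed for Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:conc}
Let $a,a_1,\dots,a_m\sim\cN(0,I_n)$ be independent, and let $\zeta$ and $q$ be as in \eqref{zeta}. For each $\eps>0$ there are positive $C,\gamma$, depending only on $\eps$ and $\theta$, such that if $m\ge Cn$, then with probability at least $1-3e^{-\gamma m}$,
\[
\Bigl|\frac1m\sum_{i=1}^mq(\zeta(a_i))-\E\,q(\zeta(a))\Bigr|\le\eps\qquad\text{for all unit }\phi,h\text{ and all }x_0\ne0 .
\]
\end{lemma}

\begin{proof}
Take $\|x_0\|_2=1$ and let $\xi(a)=(\ip{a}{x_0},\ip{a}{\phi},\ip{a}{h})$. Then $q(\zeta(a))=f(\xi(a))$ for a function $f$ on $\R^3$ that depends only on $\theta$. It satisfies $|f(\xi)|\le\|\xi\|_2$ and vanishes on $\{\xi_1=0\}$. Since $\alpha$ is continuous, $f$ is uniformly continuous on bounded subsets of $\{\xi_1>0\}$ and of $\{\xi_1<0\}$.

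Let $\eps'=\eps/33$. Approximating $f$ on the cube $[-1/\eps',1/\eps']^3$, we obtain a finite linear combination $f_0$ of indicators of boxes such that $|f-f_0|\le\eps'(1+\|\xi\|_2^2)$ on all of $\R^3$. By Corollary 5.35 in \cite{V}, for $m\ge n$ we have $\|A\|\le3\sqrt m$ with probability at least $1-2e^{-m/2}$. On this event, replacing $f$ by $f_0$ changes the empirical mean by at most $28\eps'$ and the expectation by at most $4\eps'$.

The preimage of a box under $\xi$ is an intersection of six half-spaces. Such sets pick out at most $M=(em/(n+1))^{6(n+1)}$ subsets of any $m>n$ points. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, all their empirical frequencies are within $s$ of their probabilities, except with probability $8Me^{-ms^2/32}$. Choose $s$ so that the resulting error for $f_0$ is at most $\eps'$, and then choose $C$ large.
\end{proof}

The last three lemmas establish the Gaussian inequality behind Theorem \ref{thm:upper}. For $k\in(0,\infty]$, let $G_k(s)=\E[(v-s)_+;\ v<k]$. Then $G_k'(s)=-\PP[s<v<k]$, and the first-order Taylor remainder of $G_k$ is
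\[
B_k(s,d)=G_k(s+d)-G_k(s)-d\,G_k'(s)=\int_0^d(d-u)\rho(s+u)\one_{s+u<k}\,du\ \ge0 .
\]
Write $G=G_\infty$, $B=B_\infty$ and $t(\infty)=t_0$. Given $\mu=1+\nu\ge1$, define
\[
S_k(y)=B_k(0,-y)-B_k(t,t\nu-y)-B(t,t\nu+y),\qquad t=t(k).
\]

\begin{lemma}\label{lem:exp}
Let $n\ge2$, let $\phi,h$ be unit vectors with $\ip{\phi}{h}\ge-\cos\theta$, and let $x_0\in K_\theta(\phi)$. If $a\sim\cN(0,I_n)$, then $\E\,q(\zeta(a))\ge\delta_*(\theta)+\kappa\ip{\phi}{h}$.
\end{lemma}

\begin{proof}
By continuity we may assume that $h\ne\phi$. Write $h=(p\phi+h_\perp)/\mu$, where $h_\perp$ is a unit vector orthogonal to $\phi$ and $\mu=\sqrt{1+p^2}$. The hypothesis on $h$ says that $p\ge-c$, where $c=\cot\theta$. Since $\zeta$ is even, we may condition on $w=\ip{a}{\phi}$ being positive. Put $v=\ip{a}{h_\perp}$, $k=cw$, $t=t(k)$ and $y=pw\ge-k$. Then
\[
\zeta(a)=\frac{v+y}{t\mu}\,\one_{\ip{a}{x_0}>0}.
\]
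Given $w$, the event $\ip{a}{x_0}>0$ has probability at least $\PP[v<k]$, because $x_0\in K_\theta(\phi)$. Among events of at least this probability, the integral of a nonnegative nondecreasing function of $v$ is smallest on $\{v<k\}$. Apply this to the first term of $q$, and drop the indicator from the second term. We obtain
\begin{align*}
t\mu\,\E[q(\zeta(a))\mid w]&\ge G_k(-y)-G_k(t\mu-y)-G(t\mu+y)\\
&=t\mu\,\PP_v[(k,v)\in\cC]+y\,\PP_v[0<v<\min(k,t)\text{ or }v<-t]+S_k(y).
\end{align*}
The equality comes from expanding the three terms around $0$, $t$ and $t$, and using
\[
G_k(0)-G_k(t)-G(t)=t\bigl(\PP[t<v<k]+\PP[v<-t]\bigr)=t\,\PP_v[(k,v)\in\cC],
\]
which follows from \eqref{bal1}. Dividing by $t\mu$ and averaging over $w$ gives
\[
\E\,q(\zeta(a))\ge\delta_*(\theta)+\frac p\mu\,\kappa+\frac1\mu\,\E\bigl[\alpha(cw)S_{cw}(pw)\mid w>0\bigr].
\]
Here $p/\mu=\ip{\phi}{h}$, and the last term is nonnegative by Lemmas \ref{lem:point} and \ref{lem:avg}.
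\end{proof}

\begin{lemma}\label{lem:point}
If $k>0$, $\nu\ge0$ and $y\ge-k$, then $S_k(y)\ge S_\infty(y)$.
\end{lemma}

\begin{proof}
Since $-y\le k$, we have $B_k(0,-y)=B(0,-y)$. If $k\ge t_0$, then $t=t_0$ and the claim follows from $B_k\le B$. So let $k<t_0<t$. Put $\beta(s)=B(t_0,s)$, $d=t\nu+y$, $d_\pm=t_0\nu\pm y$ and $\bar d_\pm=\max(d_\pm,0)$. We must show that
\[
B_k(t,t\nu-y)+B(t,d)\le\beta(d_-)+\beta(d_+).
\]
The function $G_k$ is nonincreasing and vanishes on $[k,\infty)$. Hence
\[
B_k(t,t\nu-y)=G_k(t\mu-y)\le G_k(t_0\mu-y)=B_k(t_0,d_-)\le\beta(d_-)-\beta(\bar d_-),
\]
where the last step uses that $B_k(t_0,d_-)=0$ if $d_-\ge0$. It remains to prove
\begin{equation}\label{remain}
B(t,d)\le\beta(d_+)+\beta(\bar d_-).
\end{equation}

Suppose first that $d\le0$. Then $-t_0<y\le d_+\le d\le0$. Since $\rho(t-u)\le\rho(t_0-u)$ for $0\le u\le t_0$, we get $B(t,d)\le\beta(d)\le\beta(d_+)$.

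Now suppose that $d>0$, and let $\lambda=t/t_0>1$. For $u\ge0$,
\[
\frac{\rho(t+u)}{\rho(t_0+u)}\le\frac{\rho(t)}{\rho(t_0)}=2^{1-\lambda^2}\le\frac2{1+\lambda^2},
\qquad\text{so}\qquad B(t,d)\le\frac{2\beta(d)}{1+\lambda^2}.
\]
If $d\le\max(\bar d_+,\bar d_-)$, then \eqref{remain} follows because $\beta$ increases on $[0,\infty)$. Otherwise we use that $\beta(s)/s^2=\int_0^1(1-u)\rho(t_0+su)\,du$ decreases for $s>0$, which gives
\[
\beta(d_+)+\beta(\bar d_-)\ge\beta(\bar d_+)+\beta(\bar d_-)\ge\beta(d)\,\frac{\bar d_+^{\,2}+\bar d_-^{\,2}}{d^2}.
\]
Since $d=\frac{\lambda+1}2d_++\frac{\lambda-1}2d_-\le\frac{\lambda+1}2\bar d_++\frac{\lambda-1}2\bar d_-$, Cauchy--Schwarz gives $d^2\le\frac{1+\lambda^2}2(\bar d_+^{\,2}+\bar d_-^{\,2})$. This proves \eqref{remain}.
\end{proof}

\begin{lemma}\label{lem:avg}
If $c>0$, $p\in\R$ and $\mu=\sqrt{1+p^2}$, then $\int_0^\infty\alpha(cw)S_\infty(pw)\rho(w)\,dw\ge0$.
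\end{lemma}

\begin{proof}
The function $S=S_\infty$ is even, and the integrand vanishes if $p=0$. So assume that $p>0$. From $G(s)=\rho(s)-s\bar\Phi(s)$ and $\rho(0)=2\rho(t_0)$, we have
\begin{align*}
S(y)&=G(-y)-\tfrac y2-G(t_0\mu-y)-G(t_0\mu+y)-2t_0\mu\,\bar\Phi(t_0),\\
S''(y)&=\rho(y)-\rho(t_0\mu-y)-\rho(t_0\mu+y)=\rho(y)\bigl(1-2^{1-\mu^2}\cosh(t_0\mu y)\bigr).
\end{align*}
For $w\sim\cN(0,1)$, we have $\E\,G(s\pm pw)=\mu G(s/\mu)$ and $\E\,\rho(s\pm pw)=\rho(s/\mu)/\mu$. It follows that $\E S(pw)=\E S''(pw)=0$. Since $\E[(w^2-1)S(pw)]=p^2\E S''(pw)$, we obtain
\begin{equation}\label{moments}
\int_0^\infty S(pw)\rho(w)\,dw=\int_0^\infty w^2S(pw)\rho(w)\,dw=0 .
\end{equation}

First, we study the functions
\[
J(w)=\int_w^\infty S(pu)\rho(u)\,du,\qquad M(w)=\int_0^wuJ(u)\,du .
\]
On $(0,\infty)$, $S''$ is positive and then negative. Also $S(0)<0$, $S'(0)=0$ and $S'(\infty)=-1/2$. So $S$ increases and then decreases to $-\infty$. By \eqref{moments}, there are $w_1<w_2$ such that $S(pw)$ is negative and increasing on $(0,w_1)$, positive on $(w_1,w_2)$, and negative on $(w_2,\infty)$.

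Consequently $J$ is increasing and concave on $(0,w_1)$ with $J(0)=0$, decreasing on $(w_1,w_2)$, and negative on $[w_2,\infty)$. It has a single positive zero $w_3$, and $J(w)/w$ decreases on $(0,w_3)$. By \eqref{moments}, $M(\infty)=0$, and hence $M\ge0$. The ratio
\[
\frac{M(w)}{w^3}=\int_0^1s^2\,\frac{J(sw)}{sw}\,ds
\]
is bounded and decreases on $(0,w_3)$. It also decreases beyond $w_3$, where $M$ is nonnegative and decreasing. Thus $\omega(k)=c^2M(k/c)/k^3$ is bounded, nonnegative and decreasing, and $(k^3\omega(k))'=kJ(k/c)$.

Second, we study the weight. Differentiating \eqref{tdef} for $0<k<t_0$ gives
\[
f(k):=\frac{\alpha'(k)}k=\frac{e^{t^2/2}-1}{t^3}=\sum_{j\ge1}\frac{t^{2j-3}}{2^jj!},\qquad t=t(k).
\]
The series is convex in $t$ and tends to infinity with $t$, and $t$ decreases with $k$. So there is $k_1\in(0,t_0]$ such that $f'\le0$ on $(0,k_1)$ and $f'\ge0$ on $(k_1,t_0)$. Moreover $k^3f(k)\to1$ as $k\to t_0$. As $k\to0$ we have $k^3f(k)\to0$, because $e^{t^2/2}-1=1/(e^{k^2/2}-1)\le2/k^2$. By Fubini's theorem and two integrations by parts,
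\begin{align*}
\int_0^\infty\alpha(cw)S(pw)\rho(w)\,dw
&=\int_0^{t_0}\alpha'(k)J(k/c)\,dk
=\omega(t_0)-\int_0^{t_0}\omega(k)k^3f'(k)\,dk\\
&\ge-\omega(k_1)\int_0^{t_0}k^3f'(k)\,dk
=\omega(k_1)\Bigl(3\int_0^{t_0}k\,\alpha'(k)\,dk-1\Bigr).
\end{align*}

Finally, $e^{-t^2/2}=1-e^{-k^2/2}\le k^2/2$ on $(0,t_0)$. Changing variables from $k$ to $t$ gives
\[
\int_0^{t_0}k\,\alpha'(k)\,dk\ge\int_{t_0}^\infty\frac{\sqrt2\,e^{-t^2/4}}{t^2}\,dt
=\frac1{t_0}-\sqrt{2\pi}\;\bar\Phi\bigl(\sqrt{\log2}\bigr)
\ge0.849-2.507\cdot0.204>\frac13,
\]
where we used $\sqrt{\log2}>0.83$ and $\bar\Phi(0.83)<0.204$.
\end{proof}

\end{document}
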